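\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\lcm}{lcm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A compact parameterized formulation of the integer hull}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Fix a matrix $A\in\Z^{m\times n}$ with $\|A\|_\infty\le\Delta$. Eisenbrand and Rothvoss (SODA 2026) described the integer hull of $\{x : Ax\le b\}$ by a system $Bx\le f_r+Cb$ that is valid for all $b$ in a residue class $r$ modulo a number $D$. Their bounds on $D$ and on the coefficients are triple-exponential in $n$. Our \emph{main result} is that coefficients of size $(n\Delta)^{O(n^2)}$ suffice. This holds for every modulus $D\ge (n\Delta)^{O(n^2)}$ for which a description exists at all, and we determine these moduli exactly. For matrices without repeated rows, the worst-case number of inequalities is $\Delta^{\Theta(n2^n)}$. With auxiliary variables it drops to $(m+n+\log\Delta)^{O(n)}$, and in fixed dimension the resulting formulation can be computed in polynomial time from the binary encodings of $A$ and $r$. The proof replaces rounds of Chv\'atal--Gomory cuts by a single round of cuts from \emph{truncated group relaxations}.
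\end{abstract}

\section{Introduction}

For $A\in\Z^{m\times n}$, $b\in\Z^m$ and $c\in\Z^n$, the \emph{integer program}
\[
  \max\{c^Tx : Ax\le b,\ x\in\Z^n\}
\]
amounts to a linear program over the \emph{integer hull} $P(b)_I=\conv(P(b)\cap\Z^n)$ of the polyhedron $P(b)=\{x\in\R^n: Ax\le b\}$. In decomposition methods, $A$ stays the same while $b$ is determined by other variables. One then wants a single linear description that serves many right-hand sides. Throughout, $\Delta\ge2$ is an integer that bounds $\|A\|_\infty$, the largest absolute value of an entry of $A$.

Cook, Gerards, Schrijver and Tardos~\cite{CGST} showed that the normal vectors in a description of $P(b)_I$ can be chosen independently of $b$, with entries bounded by $(n\Delta)^{O(n^2)}$. Eisenbrand and Rothvoss~\cite{ER} added control over the right-hand sides.
\begin{quote}
There are $D\in\N$, $B\in\Z^{m'\times n}$, $C\in\Z^{m'\times m}$, and a vector $f_r\in\Z^{m'}$ for each $r\in\{0,\dots,D-1\}^m$, such that
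\begin{equation}\label{eq:ER}
  P(b)_I=\{x\in\R^n : Bx\le f_r+Cb\}\qquad\text{for all } b\equiv r\pmod D .
\end{equation}
\end{quote}
Their modulus is at most $2^{n^{(n\Delta)^{O(n^2)}}}$. They point out that their bound on $\|B\|_\infty$ is triple-exponential as well, in contrast to the single-exponential bound in~\cite{CGST}. They state no explicit bound on $m'$ or on the time of the construction.

Related work has concentrated on the modulus. Consider programs with $d$ equations. Cslovjecsek et al.~\cite{CKLPP} had proved that the feasible right-hand sides form a convex set within each residue class, for a double-exponential modulus. Ligthart~\cite{Lig} showed that the value function has a convex extension on each residue class modulo some $M=2^{O((\sqrt d\Delta)^d)}$, even for separable convex objectives, and noted that $M$ must be at least $2^{\Omega(\Delta^d)}$. He starts from the least common multiple of the possible sub-determinants and dilates further to obtain the integer decomposition property. Periodic convexity of this kind underlies the recent fixed-parameter algorithms for 4-block integer programs~\cite{JOW,KLL}. A double-exponential modulus is therefore not new. These results establish that a convex extension exists, however, and to our knowledge they do not bound the size of a linear description such as~\eqref{eq:ER}.

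\subsection*{Contribution}

We call $D\in\N$ \emph{admissible} for $A$ if for each $r\in\Z^m$ there is a convex set $R\subseteq\R^n\times\R^m$ with $P(b)_I=\{x:(x,b)\in R\}$ for all $b\equiv r\pmod D$. Every modulus for which~\eqref{eq:ER} holds is admissible, even if auxiliary variables are allowed.

A set $F\subseteq[m]$ is \emph{independent} if the rows of the corresponding sub-matrix $A_F$ are linearly independent. Let $\ell_F$ be the least positive integer with $\ell_F\Z^F\subseteq A_F\Z^n$, where $\ell_\emptyset=1$, and put
\[
  \ell(A)=\lcm\{\ell_F : F\text{ independent}\}.
\]
If $A$ has rank $n$, this is the least common denominator of the inverses of its non-singular $n\times n$ sub-matrices. We write $\binom m{\le k}=\sum_{j\le k}\binom mj$. Our \emph{main theorem} reads as follows.

\begin{theorem}\label{thm:main}
Let $A\in\Z^{m\times n}$ with $\|A\|_\infty\le\Delta$. Every admissible modulus is a multiple of $\ell(A)$. Conversely, there is a number $D_0=(n\Delta)^{O(n^2)}$, depending only on $n$ and $\Delta$, such that \eqref{eq:ER} holds for every multiple $D\ge D_0$ of $\ell(A)$, with the following properties.
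\begin{enumerate}[i)]
\item All entries of $B$, $C$ and $f_r$ are at most $(n\Delta)^{O(n^2)}$ in absolute value.
\item One has $C\ge0$ and $B=CA$, and each row of $C$ has at most $2^n$ nonzero entries.
\item The number of rows is at most $\binom m{\le2^n}\cdot(n\Delta)^{O(n^3)}$.
\end{enumerate}
Given $A$, $D$ and $r$, the system can be computed in time polynomial in $\log D$ and the bound in iii).
\end{theorem}

The coefficients thus go down by two exponentials, to the order of the bound in~\cite{CGST}. Moreover, as soon as $\ell(A)\ge D_0$, the least possible modulus is exactly $\ell(A)$, with no further dilation.

If $A$ has no repeated rows, then $m\le(2\Delta+1)^n$ and iii) gives $m'\le\Delta^{O(n2^n)}$. This is polynomial in $\Delta$ for fixed $n$, and no choice of modulus does better.

\begin{theorem}\label{thm:lower}
For all $n,\Delta\ge2$ there is a matrix $A$ with $n$ columns, no repeated rows and $\|A\|_\infty\le\Delta$ such that, for every $D$, there is a residue $r$ for which any system as in~\eqref{eq:ER} has at least $\Delta^{n(2^n-n-1)}$ rows. This holds even if $B$ and $C$ may depend on $r$.
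\end{theorem}

Auxiliary variables remove one more exponential, and they replace $\Delta$ by $\log\Delta$.

\begin{theorem}\label{thm:ext}
Let $D\ge D_0$ be a multiple of $\ell(A)$. There are integer matrices $B,B',C$, and a vector $f_r$ with entries in $\{-1,0,1\}$ for each $r\in\{0,\dots,D-1\}^m$, such that
\[
  P(b)_I=\{x\in\R^n : Bx+B'w\le f_r+Cb\ \text{ for some real vector } w\}\qquad\text{for all } b\equiv r\pmod D.
\]
The matrices do not depend on $r$. They have $(m+n+\log\Delta)^{O(n)}$ rows and columns, and their entries are at most $(n\Delta)^{O(n^2)}$ in absolute value. The system can be computed in time $(m+n+\log\Delta)^{O(n)}\cdot(\log D)^{O(1)}$. For the least such $D$, both $D$ and the system can be computed in time $(m+n+\log\Delta)^{O(n)}$.
\end{theorem}

Without repeated rows, this size is $\Delta^{O(n^2)}$. In fixed dimension the construction takes polynomial time for arbitrary binary-encoded $A$. Up to the constant in the exponent, the size equals the classical bound on the number of vertices of \emph{one} integer hull~\cite{CHKM}. It cannot be made polynomial in $n$, because of the lower bounds for stable set polytopes~\cite{FMPTW}.

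\begin{remark}
If $\ell(A)$ is small, there can be admissible moduli below $D_0$. We do not characterize those. Proposition~\ref{prop:any} shows that each of them still yields an extended formulation, of size $(m+n+\Delta)^{O(n)}$.
\end{remark}

\subsubsection*{Applications}

Section~\ref{sec:app} contains two short consequences.

\medskip\noindent
i) The modulus in~\cite{ER} is \emph{universal}: it depends only on $n$ and $\Delta$. For all but finitely many pairs $(n,\Delta)$ we determine all universal moduli.

\medskip\noindent
ii) Consider a \emph{2-stage stochastic} integer program with a fixed number of variables per scenario. Once the residue of the first-stage vector is chosen, the second-stage integrality constraints can be replaced by polynomially many linear constraints. No bound on the entries is needed.

\subsubsection*{Proof idea}

We work with the slack vector $b-Ax$. A point of $P(b)\setminus P(b)_I$ can be separated by using at most $2^n$ rows of $A$. If these rows are chosen minimally, then each of them is nearly tight at the point, and the separating inequality gives each of them positive weight. Only \emph{small} slack vectors on these rows can violate the inequality. For small slack vectors, a congruence modulo a single-exponential number already forces equality. Hence the inequality remains valid on the whole residue class of $b$.

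Relaxing an integer program to congruences goes back to Gomory~\cite{Gom}, and relaxations that retain more constraints were studied in~\cite{Wol,HT}. Bell and Shapiro~\cite{BS} combined larger groups with Lagrange multipliers to solve a single bounded program exactly. A distinction between nearby and distant facets also appears in~\cite{CKLPP}. Cuts with a fixed slope and a residue-dependent constant are used computationally in~\cite{QYK}. The bound on the number of vertices behind Theorem~\ref{thm:ext} adapts the reflection argument of Hayes and Larman~\cite{HL}, see also~\cite{CHKM}.

\section{Facets and vertices of integer hulls}\label{sec:tools}

We denote the rows of $A$ by $a_1^T,\dots,a_m^T$, and $t\bmod q$ is the remainder in $\{0,\dots,q-1\}$. We rely on two classical results.

\begin{theorem}[Doignon, Bell, Scarf; see {\cite[Theorem~16.5]{Sch}}]\label{thm:DBS}
A finite system of linear inequalities in $n$ variables without an integer solution has a subsystem of at most $2^n$ inequalities without an integer solution.
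\end{theorem}

\begin{theorem}[Cook, Gerards, Schrijver and Tardos~\cite{CGST}; see {\cite[Theorems~17.2 and~17.4]{Sch}}]\label{thm:CGST}
Let $H$ be an integer matrix with $n$ columns whose sub-determinants are at most $\eta\ge1$ in absolute value. Let $h$ be rational, and suppose that $P=\{x:Hx\le h\}$ contains an integer point.
\begin{enumerate}[a)]
\item Every point of $P$ is within $\ell_\infty$-distance $n\eta$ of an integer point of $P$.
\item $P_I$ is described by finitely many inequalities $c^Tx\le\beta$ with $c\in\Z^n$ and $\|c\|_\infty\le n^{2n}\eta^n$.
\end{enumerate}
\end{theorem}

We also need a standard consequence of Cramer's rule.

\begin{lemma}\label{lem:dep}
Let $H\in\Z^{k\times n}$ have sub-determinants at most $\eta\ge1$ in absolute value. If $w^TH=0$ has a solution with all entries positive, then it has such a solution $w\in\Z^k$ with $\|w\|_1\le k(n+1)\eta$. One can be found in polynomial time.
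\end{lemma}

\begin{proof}
For each $i\in[k]$, compute a vertex of the nonempty polyhedron $\{w\ge0: w^TH=0,\ w_i=1\}$. The rows in its support other than row $i$ are linearly independent, so the support has size at most $n+1$. By Cramer's rule, a positive multiple of the vertex is integral with entries at most $\eta$. The sum of these $k$ multiples is as required.
\end{proof}

\subsubsection*{Convex hulls of remainders}

Fix $r\in\Z^m$, $E\subseteq[m]$, $q\in\N$ and a power of two $T=2^\tau$. For $t\in\Z$ put $\langle t\rangle=\min\{T,\ t\bmod q\}$, and define $\phi:\Z^n\to\{0,\dots,T\}^m$ by
\begin{equation}\label{eq:phi}
  \phi(x)_i=\langle r_i-a_i^Tx\rangle\quad\text{for } i\in E,\qquad \phi(x)_i=0\quad\text{for } i\notin E .
\end{equation}
Split $\{0,\dots,q-1\}$ into at most $\tau+2$ intervals by starting a new interval at each of the numbers $1,2,4,\dots,T$ that is less than $q$. The translates of these intervals by multiples of $q$ partition $\Z$ into \emph{blocks}. Two points $x,x'\in\Z^n$ are \emph{equivalent} if $r_i-a_i^Tx$ and $r_i-a_i^Tx'$ lie in the same block for each $i\in E$.

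\begin{lemma}\label{lem:reflect}
Let $X\subseteq\Z^n$, let $V_0\subseteq\R^m$ be finite, and let $Q=\conv(V_0\cup\phi(X))+\R^m_{\ge0}$. Suppose that
\begin{enumerate}[a)]
\item for some $\kappa\in\N$ and each $i\in E$, the values $a_i^Tx$, $x\in X$, lie in an interval of length $\kappa q$, and
\item $\phi(2x-x')\in Q$ whenever $x,x'\in X$ are equivalent.
\end{enumerate}
Then $X$ has at most $\big(m(\kappa+1)(\tau+2)+1\big)^n$ equivalence classes. If $X'\subseteq X$ contains one point from each class, then $Q=\conv(V_0\cup\phi(X'))+\R^m_{\ge0}$.
\end{lemma}

\begin{proof}
An interval of length $\kappa q$ contains at most $(\kappa+1)(\tau+2)$ left endpoints $e$ of blocks. The corresponding hyperplanes $r_i-a_i^Tx=e-\frac12$, for the nonzero rows $i\in E$, contain no integer points. They form an arrangement of at most $h=m(\kappa+1)(\tau+2)$ hyperplanes, which has at most $\binom h{\le n}\le(h+1)^n$ cells. Points of $X$ in the same cell are equivalent. This bounds the number of classes.

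Next, integers $t,t'$ in the same block satisfy $\langle2t-t'\rangle\le2\langle t\rangle-\langle t'\rangle$. To see this, let $\rho,\rho'$ be their remainders. If both are at least $T$, the right-hand side is $T$. Otherwise both are less than $T$, and $\rho'\le2\rho$. Then $2\rho-\rho'$ is a nonnegative integer congruent to $2t-t'$, so it is at least $\langle2t-t'\rangle$.

Now let $\phi(x)$, with $x\in X$, be a vertex of $Q$, and let $x'\in X'$ be equivalent to $x$. We have just shown that $2\phi(x)-\phi(x')\ge\phi(2x-x')$, so $2\phi(x)-\phi(x')\in Q$ by b). The vertex $\phi(x)$ is the midpoint of this point and $\phi(x')\in Q$. Therefore $\phi(x)=\phi(x')$, and all vertices of $Q$ lie in $V_0\cup\phi(X')$.
\end{proof}

\section{Proof of the main theorem}\label{sec:main}

This section proves Theorems~\ref{thm:main} and~\ref{thm:ext}. We use the constants
\[
  \delta=(n\Delta)^n,\qquad N=n^{2n}\delta^n,\qquad \eta=nN\delta,\qquad K=(2^n+1)(n+1)\eta .
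\]
We let $T=2^\tau$ be the least power of two greater than $Kn^2\Delta\eta$, and we set
\[
  D_0=\delta(n\delta+2)\,T .
\]
All of these numbers are $(n\Delta)^{O(n^2)}$. The sub-determinants of $A$ are at most $\delta$ in absolute value. After appending an integer row with entries bounded by $N$, they are at most $\eta$, by expansion along that row. For independent $F$, the number $\ell_F$ divides every nonzero $|F|\times|F|$ sub-determinant of $A_F$, so $\ell_F\le\delta$.

\subsection{Warmup --- Admissible moduli}

We begin with the necessary condition in Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:nec}
Every admissible modulus $D$ is a multiple of $\ell(A)$.
\end{proposition}

\begin{proof}
Let $R$ be the convex set for $r=0$. Let $F$ be independent and $z\in\Z^F$. Choose a rational $\bar x$ with $A_F\bar x=z$, choose $k\in\N$ with $k\bar x\in\Z^n$, and put $b=\lceil A\bar x\rceil$. The pairs $(0,0)$ and $(kD\bar x,kDb)$ lie in $R$, and hence so does $(D\bar x,Db)$. Thus $D\bar x$ is a convex combination of integer points of $P(Db)$. Since $A_F(D\bar x)=Db_F$, each of these points satisfies $A_Fx=Db_F=Dz$. This shows $D\Z^F\subseteq A_F\Z^n$, that is, $\ell_F$ divides $D$.
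\end{proof}

\begin{remark}
The threshold $D_0$ cannot simply be dropped. Consider the system
\[
  x_1+6x_2+10x_3+15x_4=t,\qquad 0\le x\le(1,4,2,1),
\]
whose weights come from a well-known simplex without the integer decomposition property. Written with inequalities, it has $\ell(A)=30$. If $30$ divides $t$, reduction modulo $2$, $3$ and $5$ leaves only $x=0$ and $x=(1,4,2,1)$. So there is an integer solution for $t=0$ and $t=60$ but not for $t=30$, and $30$ is not admissible.
\end{remark}

The next statement is not needed for the main theorem. It shows in a simple setting how remainders of slack vectors produce a formulation.

\begin{proposition}\label{prop:any}
Let $D$ be admissible. For each $r\in\Z^m$ there is a set $V\subseteq\{0,\dots,D-1\}^m$ with $|V|\le(m+n+\Delta+\log D)^{O(n)}$ such that
\[
  P(b)_I=\{x : b-Ax\in\conv(V)+\R^m_{\ge0}\}\qquad\text{for all } b\equiv r\pmod D.
\]
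\end{proposition}

\begin{proof}
Let $\phi(x)=(r-Ax)\bmod D$. This is the map~\eqref{eq:phi} with $E=[m]$, $q=D$, and the least power of two that is at least $D$ in place of $T$. For $X=\{0,\dots,D-1\}^n$ we have $\phi(X)=\phi(\Z^n)$. Lemma~\ref{lem:reflect}, with $\kappa=n\Delta$ and $V_0=\emptyset$, gives a set $V\subseteq\phi(X)$ of the stated size that generates $Q=\conv(\phi(\Z^n))+\R^m_{\ge0}$. Every integer point $z\in P(b)$ has $b-Az\ge\phi(z)$, which proves the inclusion ``$\subseteq$''.

Conversely, let $G$ be the set of pairs $(z,b')$ with $b'\equiv r\pmod D$ and $z\in P(b')\cap\Z^n$. Then $\conv(G)\subseteq R$, where $R$ is the convex set for $r$. The set $G$ is closed under adding $D(d,Ad+u)$ for $d\in\Z^n$ and $u\in\Z^m_{\ge0}$. Hence $\conv(G)$ is closed under adding $(d,Ad+u)$ for $d\in\R^n$ and $u\in\R^m_{\ge0}$. Suppose that $b-Ax=\sum_j\mu_j\phi(x_j)+u$ with convex multipliers $\mu_j$ and $u\ge0$. With $d=x-\sum_j\mu_jx_j$ we obtain
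\[
  (x,b)=\sum_j\mu_j\big(x_j,\,Ax_j+\phi(x_j)\big)+(d,Ad+u)\in\conv(G)\subseteq R .
\]
Therefore $x\in P(b)_I$.
\end{proof}

This formulation has entries as large as $D$, its size is polynomial in $\Delta$ and not in $\log\Delta$, and it presupposes admissibility. We remove these drawbacks by looking at small slacks only.

\subsection{Separation by nearly tight rows}

Consider all pairs $(J,c)$ with $J\subseteq[m]$, $1\le|J|\le2^n$, $c\in\Z^n$ and $\|c\|_\infty\le N$ such that $c$ is a linear combination of the vectors $a_i$, $i\in J$, with all coefficients positive. Apply Lemma~\ref{lem:dep} to $A_J$ with the row $-c^T$ appended. This yields a vector $y=y(J,c)\in\Z^m_{\ge0}$ such that
\begin{equation}\label{eq:y}
  \operatorname{supp}(y)=J,\qquad \|y\|_1\le K,\qquad y^TA=\alpha c^T\ \text{ for some }\alpha>0 .
\end{equation}
Let $Y$ be the set of these vectors. It does not depend on $b$, and $|Y|\le\binom m{\le2^n}(2N+1)^n$.

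\begin{proposition}\label{prop:sep}
Let $b\in\Z^m$, let $\bar x\in P(b)\setminus P(b)_I$ be rational, and put $\bar s=b-A\bar x$. There is a $y\in Y$, with support $J$, such that
\begin{enumerate}[a)]
\item $y^T\bar s<T$, and
\item $y^T\bar s<y^T(b-Az)$ for every $z\in\Z^n$ with $A_Jz\le b_J$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $P(b)_I=\emptyset$, let $c=0$. Otherwise, Theorem~\ref{thm:CGST}\,b) gives a $c\in\Z^n$ with $\|c\|_\infty\le N$ and $c^Tz<c^T\bar x$ for all $z\in P(b)_I$. In both cases the system
\begin{equation}\label{eq:min}
  A_Jx\le b_J,\qquad c^Tx\ge c^T\bar x
\end{equation}
has no integer solution for $J=[m]$. Choose $J\subseteq[m]$ inclusion-wise minimal with this property. Then $J\neq\emptyset$, because the last inequality alone has an integer solution, and $|J|\le2^n$ by Theorem~\ref{thm:DBS}. Note that $\bar x$ is a real solution of~\eqref{eq:min}.

\smallskip\noindent
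\emph{All rows in $J$ are nearly tight.} Let $i\in J$. By minimality, \eqref{eq:min} without row $i$ has an integer solution. By Theorem~\ref{thm:CGST}\,a), it has an integer solution $z^i$ with $\|z^i-\bar x\|_\infty\le n\eta$. This point must violate row $i$, so
\begin{equation}\label{eq:tight}
  0\le\bar s_i<a_i^T(z^i-\bar x)\le n^2\Delta\eta .
\end{equation}

\noindent
\emph{The vector $c$ is a positive combination of all rows in $J$.} Suppose not. By Stiemke's transposition theorem~\cite[Section~7.8]{Sch}, there is a $d\in\Z^n$ with $A_Jd\le0$ and $c^Td\ge0$, where at least one of these inequalities is strict. If $a_i^Td<0$ for some $i\in J$, then $z^i+kd$ solves~\eqref{eq:min} for large $k\in\N$. If $c^Td>0$, then $c\ne0$, so $P(b)$ contains an integer point $z$, and $z+kd$ solves~\eqref{eq:min} for large $k\in\N$. Both cases contradict the choice of $J$.

\smallskip
Hence $y=y(J,c)\in Y$ is defined. From~\eqref{eq:y} and~\eqref{eq:tight} we get $y^T\bar s\le Kn^2\Delta\eta<T$, which is a). An integer point $z$ with $A_Jz\le b_J$ does not solve~\eqref{eq:min}, so
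\[
  y^T(b-Az)-y^T\bar s=\alpha\,(c^T\bar x-c^Tz)>0 .
\]
This is b).
\end{proof}

\subsection{Truncated group relaxations}

From now on, $D\ge D_0$ is a multiple of $\ell(A)$ and $r\in\{0,\dots,D-1\}^m$ is fixed. Let $F$ be independent, and let $\bar F\subseteq[m]$ index the rows in the linear span of the rows of $A_F$. By Cramer's rule, each $i\in\bar F$ satisfies
\begin{equation}\label{eq:cramer}
  a_i^T=\lambda_i^TA_F\quad\text{for some }\lambda_i\in\R^F\text{ with }\|\lambda_i\|_1\le n\delta .
\end{equation}
Put $q=D/\ell_F$. This is an integer with $q\ge(n\delta+2)T$. Let $\phi_F$ be the map~\eqref{eq:phi} for this $q$ and $E=\bar F$, and define
\begin{align*}
  X_F&=\{x\in\Z^n : 0\le r_i-a_i^Tx\le T-1\text{ for all } i\in F\},\\
  Q_F&=\conv\big(\{Te_i: i\in F\}\cup\phi_F(X_F)\big)+\R^m_{\ge0}.
\end{align*}
The two kinds of generators express a disjunction. Either some slack in $F$ is at least $T$, or all slacks in $F$ are small and they determine the slacks in $\bar F$ modulo $q$. The set $Q_F\subseteq\R^m_{\ge0}$ is a nonempty polyhedron with integral vertices. It depends on $r$ but not on $b$. The following proposition is the central step.

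\begin{proposition}\label{prop:local}
Let $b\equiv r\pmod D$.
\begin{enumerate}[a)]
\item For every independent $F$ and every $x\in P(b)_I$, one has $b-Ax\in Q_F$.
\item Let $\bar x$, $\bar s$, $y$ and $J$ be as in Proposition~\ref{prop:sep}, and let $F$ be a maximal independent subset of $J$. Then $y^Tu>y^T\bar s$ for all $u\in Q_F$.
\end{enumerate}
\end{proposition}

\begin{proof}
By the definition of $\ell_F$, there is a $t'\in\Z^n$ with $A_Ft'=\ell_F(b-r)_F/D$. The vector $t=qt'$ satisfies $A_Ft=(b-r)_F$ and $At\equiv0\equiv b-r\pmod q$. Thus, for all $x\in\Z^n$,
\begin{equation}\label{eq:shift}
  b_F-A_F(x+t)=r_F-A_Fx\qquad\text{and}\qquad b-A(x+t)\equiv r-Ax\pmod q .
\end{equation}

a) By convexity it suffices to consider $z\in P(b)\cap\Z^n$. Let $s=b-Az\in\Z^m_{\ge0}$. If $s_i\ge T$ for some $i\in F$, then $s\ge Te_i$. Otherwise $z-t\in X_F$ by~\eqref{eq:shift}, and $s\ge\phi_F(z-t)$ because a nonnegative integer is at least its remainder. In both cases $s\in Q_F$.

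b) Since $y\ge0$, it suffices to check the generators $u$ of $Q_F$. Recall that $y_i\ge1$ for all $i\in J$, and that $y^T\bar s<T$. In particular $0\le\bar s_i<T$ for $i\in J$. If $u_i=T$ for some $i\in J$, then $y^Tu\ge T>y^T\bar s$. This covers the generators $Te_i$.

It remains to treat $u=\phi_F(x)$ with $x\in X_F$ and $u_i<T$ for all $i\in J$. Put $z=x+t$ and $s=b-Az$. By~\eqref{eq:shift} and $J\subseteq\bar F$, we have $s_F\in[0,T)^F$ and $s_i\equiv u_i\pmod q$ for all $i\in J$. Since $s-\bar s=A(\bar x-z)$, equation~\eqref{eq:cramer} gives, for each $i\in J$,
\[
  |s_i-u_i|\le|\lambda_i^T(s_F-\bar s_F)|+|\bar s_i-u_i|\le n\delta T+T<q .
\]
So the congruences are equalities, and $s_J=u_J\ge0$. This means that $A_Jz\le b_J$. Proposition~\ref{prop:sep}\,b) now yields $y^Tu=y^Ts>y^T\bar s$.
\end{proof}

\subsection{The two formulations}

Rational points are dense in a rational polyhedron, and $P(b)_I$ is closed. To show that a rational polyhedron between $P(b)_I$ and $P(b)$ equals $P(b)_I$, it is therefore enough to exclude the rational points of $P(b)\setminus P(b)_I$.

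\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first statement is Proposition~\ref{prop:nec}. For the converse, fix for each $y\in Y$ a maximal independent subset $F(y)$ of its support, and define the integer
\[
  g(y,r)=\min\Big\{T,\ \min_{u\in Q_{F(y)}}y^Tu\Big\}\in\{0,\dots,T\}.
\]
We claim that, for all $b\equiv r\pmod D$,
\begin{equation}\label{eq:final}
  P(b)_I=\big\{x : Ax\le b,\quad y^TAx\le y^Tb-g(y,r)\ \text{ for all } y\in Y\big\}.
\end{equation}
The inequalities are valid for $P(b)_I$ by Proposition~\ref{prop:local}\,a). For a rational point $\bar x\in P(b)\setminus P(b)_I$, Propositions~\ref{prop:sep}\,a) and~\ref{prop:local}\,b) provide a $y\in Y$ with $y^T(b-A\bar x)<g(y,r)$. This proves~\eqref{eq:final}.

Let $C$ consist of the identity matrix followed by the rows $y^T$, $y\in Y$. Let $B=CA$, and let $f_r$ consist of $m$ zeros followed by the numbers $-g(y,r)$. Then $\|C\|_\infty\le K$, $\|B\|_\infty\le K\Delta$ and $\|f_r\|_\infty\le T$. The number of rows is at most $m+\binom m{\le2^n}(2N+1)^n$. This gives i)--iii).

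To compute $Y$, we enumerate the pairs $(J,c)$, test each by linear programming, and apply Lemma~\ref{lem:dep}. The number $\ell_F$ is the largest invariant factor of $A_F$ and is computable in polynomial time. Finally, $\phi_F(x)$ depends only on $A_Fx$, by~\eqref{eq:cramer}. So $g(y,r)$ is found by going through the at most $T^n=(n\Delta)^{O(n^3)}$ candidates for $r_F-A_Fx$ and solving a system of linear Diophantine equations for each.
\end{proof}

\begin{remark}
Each single inequality has a short period. For a given $F$, Proposition~\ref{prop:local} uses only that $\ell_F$ divides $D$ and that $D\ge D_0$. Suppose that $D$ is $\ell(A)$ times a power of two, so that all its prime factors are at most $\delta$. Multiplying $\ell_F$ by one prime at a time, we find a divisor $D_F$ of $D$ that is a multiple of $\ell_F$ and satisfies $D_0\le D_F\le\delta D_0$. If $Q_F$ is built from $D_F$ and $r\bmod D_F$, then each entry of $f_r$ depends on at most $2^n$ entries of $r$, taken modulo a number of size $(n\Delta)^{O(n^2)}$.
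\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:ext}]
Since $Q_F\subseteq\R^m_{\ge0}$, Propositions~\ref{prop:sep} and~\ref{prop:local} show that
\begin{equation}\label{eq:inter}
  P(b)_I=\{x : b-Ax\in Q_F\text{ for all independent } F\}\qquad\text{for all } b\equiv r\pmod D.
\end{equation}
There are at most $(m+1)^n$ independent sets, so it is enough to treat one of them.

\smallskip\noindent
\emph{Few generators.} We apply Lemma~\ref{lem:reflect} with $X=X_F$, $V_0=\{Te_i:i\in F\}$ and $\kappa=1$. By~\eqref{eq:cramer}, for each $i\in\bar F$ the values $a_i^Tx$, $x\in X_F$, lie in an explicit interval of length $n\delta T<q$. This is condition a). For condition b), let $x,x'\in X_F$ be equivalent. For each $i\in F$, the numbers $r_i-a_i^Tx$ and $r_i-a_i^Tx'$ lie in the same block within $[0,T)$. Therefore
\[
  0\le r_i-a_i^T(2x-x')<2T\le q .
\]
If all of these values are less than $T$, then $2x-x'\in X_F$. Otherwise $\phi_F(2x-x')\ge Te_i$ for some $i\in F$. In both cases $\phi_F(2x-x')\in Q_F$. Repeating generators if necessary, we obtain
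\[
  Q_F=\conv\{v^1,\dots,v^p\}+\R^m_{\ge0},\qquad v^j\in\{0,\dots,T\}^m,\qquad p=\big(2m(\tau+2)+1\big)^n+n .
\]
Since $\tau=O(n^2\log(n\Delta))$, we have $p\le(m+n+\log\Delta)^{O(n)}$.

\smallskip\noindent
\emph{Computing the generators.} We need one point from each equivalence class of $X_F$. Process the rows of $\bar F$ one by one. Maintain the list of those assignments of blocks to the processed rows that are realized by a point of $X_F$. The list never has more than $p$ entries, and each entry can be extended to the next row in $O(\tau+1)$ ways. Testing an extension, and finding a point that realizes it, is an integer program with $n$ variables and at most $2m+2n$ inequalities. Kannan's algorithm~\cite{Kan} solves it in time $n^{O(n)}$ times a polynomial in $m$, $n$, $\log\Delta$ and $\log D$. The total time is $(m+n+\log\Delta)^{O(n)}(\log D)^{O(1)}$.

\smallskip\noindent
\emph{Moving $r$ to the right-hand side.} Write $v^j_i=\sum_{k=0}^\tau2^k\beta_{ijk}$ with $\beta_{ijk}\in\{0,1\}$. With new variables $\mu_j$ and $\nu_{ijk}$, where $i\in[m]$, $j\in[p]$ and $0\le k\le\tau$, consider the system
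\[
  \sum_j\mu_j=1,\qquad \mu,\nu\ge0,\qquad \mu_j-\nu_{ijk}\le1-\beta_{ijk},\qquad a_i^Tx+\sum_{j,k}2^k\nu_{ijk}\le b_i .
\]
As $0\le\mu_j\le1$, the least permitted value of $\nu_{ijk}$ is $\beta_{ijk}\mu_j$. So the system is solvable in $(\mu,\nu)$ if and only if $b-Ax\ge\sum_j\mu_jv^j$ for some convex multipliers $\mu$, that is, if and only if $b-Ax\in Q_F$. The residue $r$ enters only through the constants $1-\beta_{ijk}$. The systems for all $F$, each with its own auxiliary variables, together give the claimed formulation of~\eqref{eq:inter}.

Finally, $\ell(A)\le\delta^{(m+1)^n}$, and the least multiple $D\ge D_0$ of $\ell(A)$ is less than $D_0+\ell(A)$. Hence $\log D\le(m+n+\log\Delta)^{O(n)}$, and $D$ can be computed from the numbers $\ell_F$ within the stated time.
\end{proof}

\section{A lower bound on the number of inequalities}

We exhibit many pairs $(x,b)$ that must be cut off, no two of which can be cut off by the same inequality. This is the hiding-set method of Kaibel and Weltge~\cite{KW}, applied in the joint space of $x$ and $b$.

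\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $Z$ be the set of the $2^n-n-1$ vectors in $\{0,1\}^n$ with at least two ones. Let $Ax\le b^0$ consist of the bounds $0\le x_j\le1$ and, for all $u\in Z$ and $w\in\{1,\dots,\Delta\}^n$, of the inequality
\begin{equation}\label{eq:uw}
  \sum_{j=1}^n(2u_j-1)w_jx_j\le w^Tu-1 .
\end{equation}
The rows of $A$ are distinct. On $\{0,1\}^n$, inequality~\eqref{eq:uw} says that $\sum_jw_j|x_j-u_j|\ge1$, so it excludes $u$ and no other point. If its right-hand side is raised by at least $1$, it excludes no point of $\{0,1\}^n$.

Fix $D$, and suppose that $Bx\le f+Cb$ describes $P(b)_I$ for all $b\equiv b^0\pmod D$. For each map $\omega:Z\to\{1,\dots,\Delta\}^n$, obtain $b^\omega$ from $b^0$ by adding $2D$ to the right-hand side of every inequality $(u,w)$ with $w\ne\omega(u)$. Each $u\in Z$ is still excluded, so $P(b^\omega)_I=\conv\{0,e_1,\dots,e_n\}$. This simplex does not contain $x^*=\frac1{n-1}\mathbf 1$. Hence each pair $(x^*,b^\omega)$ violates some row of the system.

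Suppose that the same row is violated for $\omega\neq\omega'$. Then it is also violated by $(x^*,\bar b)$, where $\bar b=\frac12(b^\omega+b^{\omega'})\equiv b^0\pmod D$. Choose $u\in Z$ with $\omega(u)\ne\omega'(u)$. In $\bar b$, every inequality $(u,w)$ has been raised by at least $D$. Thus $u,e_1,\dots,e_n\in P(\bar b)$. With $\theta=\frac1{(n-1)(\|u\|_1-1)}$ we have
\[
  x^*=\theta u+\sum_{j=1}^n\Big(\frac1{n-1}-\theta u_j\Big)e_j ,
\]
where the coefficients are nonnegative and sum to one. So $x^*\in P(\bar b)_I$, a contradiction. The system therefore has at least as many rows as there are maps $\omega$, namely $\Delta^{n(2^n-n-1)}$.
\end{proof}

This matrix has $m\le(2\Delta)^n$ rows, so $\binom m{\le2^n}\le(e\Delta^n)^{2^n}$. For it, Theorems~\ref{thm:main} and~\ref{thm:lower} agree even in the leading constant of the exponent: the least number of rows is $\Delta^{(1\pm o(1))n2^n}$ as $n\to\infty$.

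\section{Applications}\label{sec:app}

\subsection{The least universal modulus}

Let $L(n,\Delta)$ be the least common denominator of the inverses of all non-singular matrices in $\{-\Delta,\dots,\Delta\}^{n\times n}$. By the Hadamard bound it divides $\lcm\{1,\dots,\lfloor(\sqrt n\Delta)^n\rfloor\}=2^{O((\sqrt n\Delta)^n)}$.

\begin{corollary}
For all but finitely many pairs $(n,\Delta)$, the following holds. A number $D$ is admissible for all integer matrices with $n$ columns and entries bounded by $\Delta$ if and only if it is a multiple of $L(n,\Delta)$. In that case, Theorems~\ref{thm:main} and~\ref{thm:ext} apply to $D$.
\end{corollary}

\begin{proof}
Necessity follows from Proposition~\ref{prop:nec}, applied to square matrices. Independent rows can be completed to a non-singular matrix by unit vectors, so $\ell(A)$ divides $L(n,\Delta)$ for every matrix $A$ in question. It remains to show that $L(n,\Delta)\ge D_0$, with finitely many exceptions.

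We use base-$\Delta$ encoding, as in Klein's lower bounds~\cite{Kle}. Let $1\le a<\Delta^n$ and write $a=\sum_{j=1}^nd_j\Delta^{j-1}$ with $0\le d_j<\Delta$. The system
\[
  x_{j+1}-\Delta x_j=0\quad(j=1,\dots,n-1),\qquad d^Tx=1
\]
has a unique solution, and its first entry is $1/a$. So $a$ divides $L(n,\Delta)$. Since $\lcm\{1,\dots,k\}\ge2^k$ for $k\ge7$~\cite{Nai}, we get $L(n,\Delta)\ge2^{\Delta^n-1}$ whenever $\Delta^n\ge8$. This exceeds $D_0=(n\Delta)^{O(n^2)}$ for all but finitely many pairs.
\end{proof}

\subsection{2-stage stochastic programs with arbitrary entries}

Consider the program
\begin{equation}\label{eq:2ss}
  \max\Big\{c^Tx+\sum_{j=1}^Sd_j^Tz_j\ :\ U_jx+V_jz_j\le b_j,\ \ z_j\in\Z^k\ \ (j=1,\dots,S),\ \ x\in\Z^{k_0}\Big\}
\end{equation}
with integer data in binary encoding. We follow the reformulation of Eisenbrand and Rothvoss~\cite{ER}, with Theorem~\ref{thm:ext} in place of~\eqref{eq:ER}.

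\begin{corollary}
Let $k$ be fixed. One can compute in polynomial time a number $D$ with the following property. Given $\rho\in\{0,\dots,D-1\}^{k_0}$, one can construct in polynomial time a mixed-integer linear program with $k_0$ integer variables whose optimal value is that of~\eqref{eq:2ss} restricted to $x\equiv\rho\pmod D$.
\end{corollary}

\begin{proof}
Let $\Delta$ bound the entries of all $V_j$, and let $D_0$ be the threshold for dimension $k$. Take the least common multiple $D$ of the numbers $\ell(V_j)$ and double it until $D\ge D_0$. For fixed $k$ this takes polynomial time. Substitute $x=\rho+Dx'$ with $x'\in\Z^{k_0}$. Then $b_j-U_jx\equiv b_j-U_j\rho\pmod D$ for all $x'$. Replace the constraints of scenario $j$, including the integrality of $z_j$, by the system of Theorem~\ref{thm:ext} for $V_j$ and this residue, with $b_j-U_jx$ in place of $b$. For each $x'$, the vector $z_j$ now ranges over the integer hull of its former feasible region. The optimal value is unchanged.
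\end{proof}

The number of residues $\rho$ can still be double-exponential in $k$, so this does not improve the worst-case running time of~\cite{Lig} for the whole problem. The gain is that each residue class has an explicit model of polynomial size, however large the entries of the matrices $V_j$ are.

\end{document}
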